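# Offline RL with Observation Histories: Removing the Horizon from the Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) from observation histories becomes tractable when similar histories are merged into summaries, but merging introduces bias. Hong, Dragan and Levine (2024) bound this bias by the horizon $H$ times the error $\varepsilon$ of the summaries. We show that on logged episodes, the factor $H$ can be replaced by $1+\log C^*$, where $C^*$ is their concentrability coefficient, with the same statistical error. This holds for an unknown, history-dependent behavior policy whenever the summary determines the optimal action. In general, the factor also contains the entropy of the optimal actions given the summaries. We prove matching lower bounds, and we show that learning from independent summarized transitions loses $\Omega(H\varepsilon)$ even when $C^*=4$. Our algorithm stitches trajectories explicitly and is charged only for the stitches it makes. We also show that the hypothesis of the earlier theorem is too weak for any algorithm, and we repair it.

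## 1 Introduction

In a partially observed task, a policy may depend on everything it has seen. Two episodes rarely share a history, so an offline learner must decide which histories to treat as interchangeable. Hong et al. (2024) cluster histories into a set $\mathcal Z$ of summaries, using a learned approximation $\hat d_\phi$ of the bisimulation metric $d^*$ of the optimal policy. They then run pessimistic value iteration (PEVI) on the summaries. For $N$ transitions and clusters of diameter $\varepsilon_0$, their main result (Theorem 5.1) states

$$\mathsf{SubOpt}(\hat\pi)\lesssim\sqrt{\frac{C^*|\mathcal Z|H^3\iota}{N}}+\frac{C^*|\mathcal Z|H^2\iota}{N}+2H\big(\varepsilon_0+\|\hat d_\phi-d^*\|_\infty\big),\tag{1}$$

where $\iota$ is polylogarithmic.

The last term does not shrink with more data. A bisimulation distance already measures a discrepancy over the whole remaining episode, and (1) multiplies it by $H$ again. The bound is therefore vacuous once merged histories can differ by one unit of reward out of $H$. The cause is that value iteration switches between merged histories at every step.

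This leads to the question we study: *how many times does an offline learner need to stitch?*

We show that logarithmically many stitches per episode suffice. Suppose that merged histories have values within $\varepsilon$ under policies that act on summaries, and that the summary determines the optimal action. Our algorithm satisfies

$$\mathsf{SubOpt}(\hat\pi)\lesssim\sqrt{\frac{C^*|\mathcal Z|H^3\iota}{N}}+\varepsilon\min\{H,\ 1+\log C^*\}.\tag{2}$$

Since (1) is informative only when $C^*\le N$, the factor $H$ becomes at most $1+\log N$ throughout its useful range. Our full result, Theorem 5.1, competes with every history-dependent policy and has a version that needs coverage only of the summaries. Theorem 5.2 shows that the approximation term is optimal up to a constant, and the statistical term up to $\sqrt\iota$.

Our hypotheses differ from those of (1) in two ways, and we prove that neither change can simply be undone. First, we control merged histories under all summary policies, because under $d^*$ alone no learner achieves (1). Second, we use logged episodes, because under arbitrary sampling of transitions the factor $H$ is unavoidable.

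## 2 Related Work

**Offline RL.** Pessimism gives guarantees when only the comparator is covered (Jin et al., 2021; Rashidinejad et al., 2021). In tabular MDPs, the first term of (2) is the known minimax rate, and Li et al. (2024) obtain it with a sharper, clipped coefficient. Tkachuk et al. (2024, 2025) use whole trajectories under linear $Q^\pi$-realizability and coverage of all policies. Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026) prove hardness under value realizability. Our lower bounds borrow their device of hiding random labels in a large observation space.

**POMDPs.** Zhu and Lu (2026) analyze off-policy evaluation by covering the belief space. Deb et al. (2024) learn exact finite-state summaries under a distinguishability condition. We take an inexact summarization as given and determine the price of its error.

**Abstraction in RL.** Our assumption is an approximate form of $Q^\pi$-irrelevance (Li et al., 2006). Standard bounds multiply a value-level aggregation error by at least one horizon factor (Abel et al., 2016; Amortila et al., 2023). Van Roy (2006) showed that on-policy aggregation weights improve such bounds. Chaudhari et al. (2024) remove the bias by importance weighting, which needs the logging probabilities. Engelen et al. (2026) treat safe policy improvement from abstracted data through a simulation lemma. That lemma concerns one-step model errors and has a tight form (Lobel and Parr, 2024), whereas $\varepsilon$ here is a value-level error, as in (1). To our knowledge, no earlier result gives an approximation factor logarithmic in coverage for an unknown behavior policy.

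**Explicit stitching.** Fonteneau et al. (2013) and Mandel et al. (2016) evaluate policies by assembling rollouts from logged transitions. Passing the weight of a lost trajectory to the survivors goes back to Efron's (1967) treatment of censored data. Our capped multiplicative update and its potential argument come from online learning (Blum et al., 1999; Warmuth and Kuzmin, 2008). We use these ideas to control the number of stitches.

## 3 Preliminaries

We work in an observation-history-MDP with finite observation set $\mathcal O$, finite action set $\mathcal A$ and horizon $H$. The history at step $h$ is $\tau_h=(o_1,a_1,\dots,o_h)$. Given the past, the joint law of the reward $r_h\in[0,1]$ and the next observation depends only on $(\tau_h,a_h)$. Every POMDP has this form once informative rewards are counted as observations. We write $V^\pi$ and $Q^\pi$ for value functions, $J(\pi)$ for the expected return, and $\mathsf{SubOpt}(\hat\pi)=J(\pi^*)-\mathbb E J(\hat\pi)$.

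The dataset has $K$ independent episodes of an unknown, history-dependent policy $\pi_\beta$, so it contains $N=KH$ transitions. A superscript $k$ indexes episodes.

**Summaries.** An aggregator $\Phi$ maps histories to a finite set $\mathcal Z$, and $z_h=\Phi(\tau_h)$. It is fixed independently of the dataset, for example by training on separate episodes. A summary determines the step $h$. We do not assume that the summaries are Markov.

A *summary policy* is a table $\sigma(a|z)\ge0$ with $\sum_a\sigma(a|z)\le1$. With the remaining probability it *stops* and earns nothing further. Stopping is an accounting device: replacing it by arbitrary actions can only raise the return.

**Definition 3.1 (Coverage and complexity of a policy).** Let $\pi$ be any history-dependent policy that does not stop. Let $\nu^\pi(z,a)$ be the probability that it visits $(z,a)$, and let $\nu^\pi(z)=\sum_a\nu^\pi(z,a)$. With $0/0=0$, define

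$$C^\pi=\max_{h,\tau,a}\frac{\mathbb P^\pi(\tau_h=\tau,a_h=a)}{\mathbb P^{\pi_\beta}(\tau_h=\tau,a_h=a)},\qquad C^\pi_\Phi=\max_{z,a}\frac{\nu^\pi(z,a)}{\nu^{\pi_\beta}(z,a)},$$

$$S^\pi=|\operatorname{supp}\nu^\pi|,\qquad \mathrm{Ent}^\pi=\sum_{z,a}\nu^\pi(z,a)\log\frac{\nu^\pi(z)}{\nu^\pi(z,a)}.$$

A star denotes these quantities for $\pi^*$, so $C^*$ is the coefficient in (1). We always have $1\le C_\Phi^\pi\le C^\pi$ and $H\le S^\pi\le|\mathcal Z||\mathcal A|$. If the summary determines the action of $\pi$, then $S^\pi\le|\mathcal Z|$ and $\mathrm{Ent}^\pi=0$.

**Notation.** A function $q(\tau,a)$ has *oscillation* at most $\gamma$ if $|q(\tau,a)-q(\tau',a)|\le\gamma$ whenever $\Phi(\tau)=\Phi(\tau')$. We set $\Lambda=2|\mathcal A|H^3K^3$ and, from here on, $\iota=\log(2|\mathcal Z||\mathcal A|\Lambda)$. The symbols $\lesssim$ and $\gtrsim$ hide only universal constants.

## 4 Showing the Limits of Summarized MDPs

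Bound (1) is stated under control of $d^*$ alone. That metric says nothing about actions that $\pi^*$ does not take, and this makes the bound unattainable.

**Proposition 4.1.** *For every $N$ and every learner, there is an instance with $H=|\mathcal Z|=1$, $|\mathcal A|=2$, $|\mathcal O|\le\mathrm{poly}(N)$, $C^*\le4$ and $d^*\equiv0$ on which $\mathsf{SubOpt}(\hat\pi)\ge1/7$.*

With a constant encoder, the right side of (1) tends to zero on these instances. The proof of (1) applies a lemma about $V^*$ to the learned policy as well. We repair this by asking for closeness under the policies that a learner may consider.

**Assumption 4.1.** *For every deterministic summary policy $\sigma:\mathcal Z\to\mathcal A\cup\{\mathrm{stop}\}$, we have $|V^\sigma(\tau)-V^\sigma(\tau')|\le\varepsilon$ whenever $\Phi(\tau)=\Phi(\tau')$.*

The on-policy bisimulation metric satisfies $|V^\sigma(\tau)-V^\sigma(\tau')|\le d^\sigma(\tau,\tau')$ (Castro, 2020). So if clusters have $\hat d_\phi$-diameter $\varepsilon_0$ and $d^\sigma\le\hat d_\phi+\xi$ for these policies, the assumption holds with $\varepsilon=\varepsilon_0+\xi$. Thus $\varepsilon$ plays the role of the parenthesis in (1). An exact bisimulation has $\varepsilon=0$.

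After this repair, the factor $H$ is a real cost of working in the summarized MDP.

**Theorem 4.1 (Suboptimality of learning from transitions).** *Let $H\ge2$, $\varepsilon\in(0,1]$ and $N\ge1$. Consider instances satisfying Assumption 4.1 with $|\mathcal A|=2$, $|\mathcal Z|\le2H$, $C^*=4$ and $\mathrm{Ent}^*=0$. In each of the following data models, every learner has $\mathsf{SubOpt}(\hat\pi)\ge\varepsilon(H-1)/5$ on some such instance.*

*(a) The learner sees $N$ independent summarized transitions $(z,a,r,z')$ from the occupancy measure of a behavior policy.*

*(b) The learner sees $N$ independent transitions $(\tau,a,r,o')$ from an arbitrary distribution $\mu$, with $C^*$ computed using $H\mu(\tau,a)$ as the denominator.*

Part (a) includes PEVI on the summarized MDP. Part (b) shows that an improvement must use the fact that the data were logged by a policy.

## 5 Analyzing When the Approximation Error Can Be Improved

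Coverage of histories implies that a hidden fraction $1/C^*$ of the episodes can be regarded as episodes of $\pi^*$. A learner that knew which ones they were would hardly need to stitch. We will see that it can move its weight onto good episodes while paying for only about $\log C^*$ stitches.

### 5.1 Replaying Episodes with Few Stitches

To evaluate $\sigma$, we spread $n$ units of weight over the logged episodes, with at most one unit on each. Weight stays on its episode while the logged action agrees with $\sigma$. Displaced weight moves to episodes with the same summary and the required action, in proportion to the weight they already carry.

**Algorithm 1: Replay$(\sigma,n)$**

1. Set $p_0^k=n/K$ for all $k$.
2. For $h=1,\dots,H$, each summary $z$ of step $h$, and each action $a$:
   - Let $m(z)=\sum_{k:z_h^k=z}p_{h-1}^k$ and $t=\sigma(a|z)m(z)$.
   - Let $I=I(z,a)=\{k:z_h^k=z,\ a_h^k=a\}$. For $k\in I$, the retained weight is $\bar p_h^k=\sigma(a|z)p_{h-1}^k$. Let $I_+=\{k\in I:\bar p_h^k>0\}$.
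   - If $t\le|I_+|$, set $p_h^k=\min\{1,u\bar p_h^k\}$ on $I$, with $u\ge1$ chosen so that these weights sum to $t$.
   - Otherwise, set $p_h^k=1$ on $I_+$ and $p_h^k=\min\{1,(t-|I_+|)/|I\setminus I_+|\}$ on $I\setminus I_+$.
3. Return the reward $R=\sum_{h,k}p_h^kr_h^k$ and the stitched weight $M=\sum_{h,k}(p_h^k-\bar p_h^k)$.

The multiplier $u$ exists by continuity, since $\sum_{k\in I}\bar p_h^k\le t$. In both cases $\bar p_h^k\le p_h^k\le1$ and $\sum_{k\in I}p_h^k=\min\{t,|I|\}$. Total weight never increases, so $R,M\le nH$. We say that the replay *overflows* if $t>|I|$ somewhere.

Let $\Sigma$ be the set of summary policies whose entries are multiples of $1/\Lambda$, and let $\ell(\sigma)=(1+|\operatorname{supp}\sigma|)\iota$. The learner maximizes

$$\mathrm{score}(\sigma,n)=\frac{R}{n+\sqrt{n\ell(\sigma)}}-\frac{\varepsilon M}{n}-H\sqrt{\frac{\ell(\sigma)}{n}}\tag{3}$$

over $\sigma\in\Sigma$ and $n\in\{1,\dots,K\}$. Its output $\hat\pi$ is the maximizing policy, with stopping replaced by arbitrary actions. It uses neither logging probabilities nor any coverage coefficient.

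### 5.2 Theoretical Analysis

We first show that a charge of $\varepsilon$ per stitch makes the score pessimistic.

**Lemma 5.1.** *Under Assumption 4.1, with probability at least $1-1/K$, we have $\mathrm{score}(\sigma,n)\le J(\sigma)$ for all $\sigma\in\Sigma$ and $n\le K$.*

The main work is to show that some candidate has a high score.

**Theorem 5.1 (Suboptimality of pessimistic replay).** *Under Assumption 4.1, the following hold for every policy $\pi$, with $\kappa^\pi=\min\{H,\ 1+\log C^\pi+\mathrm{Ent}^\pi\}$.*

*(a) For every behavior policy,*

$$J(\pi)-\mathbb EJ(\hat\pi)\lesssim\sqrt{\frac{C^\pi S^\pi H^3\iota}{N}}+\varepsilon\kappa^\pi.$$

*(b) For every behavior policy,*

$$J(\pi)-\mathbb EJ(\hat\pi)\lesssim\sqrt{\frac{C_\Phi^\pi S^\pi H^3\iota}{N}}+\varepsilon H.$$

*If $\pi_\beta$ depends on the history only through $\Phi$, the term $\varepsilon H$ in (b) can be replaced by $\varepsilon\kappa^\pi$.*

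Part (a) with $\pi=\pi^*$ gives (2). On the instances of Theorem 4.1(a), its limiting error is $O(\varepsilon)$, against $\Omega(H\varepsilon)$ for the summarized MDP. Part (b) remains informative when $C^\pi$ is exponential in $H$ or infinite.

Every term in part (a) is needed.

**Theorem 5.2 (Matching lower bound).** *Let $H\ge2$, $\varepsilon\in[0,1]$, $C\ge4$ and $E\ge0$, and let $S\ge4H$ and $K\ge1$ be integers. For every learner, there is an instance satisfying Assumption 4.1 with $|\mathcal A|=2$, $\max\{|\mathcal Z|,S^*\}\le S$, $C^*\le C$ and $\mathrm{Ent}^*\le E$ on which*

$$\mathsf{SubOpt}(\hat\pi)\gtrsim\min\Big\{H,\sqrt{\frac{CSH^3}{N}}\Big\}+\varepsilon\min\{H,\ \log C+E\}.$$

The range $\varepsilon\le1$ contains every case in which a bound of order $H\varepsilon$ is informative. Two remaining features of Theorem 5.1 are also necessary.

**Proposition 5.1.** *Both of the following hold for every learner.*

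*(a) The count $S^*$ cannot be replaced by $|\mathcal Z|$ in general. For every $N$, some instance with $H=|\mathcal Z|=1$, $\varepsilon=0$, $C^*=2$ and $|\mathcal O|,|\mathcal A|\le\mathrm{poly}(N)$ has $\mathsf{SubOpt}(\hat\pi)\ge1/10$.*

*(b) Stopping cannot be dropped from Assumption 4.1. If it is dropped, then for all large $H$ and $K=H^4$, some instance with $\varepsilon=1$, $|\mathcal A|=2$, $|\mathcal Z|\le6H$, $C^*=O(\log H)$ and $\mathrm{Ent}^*=0$ has $\mathsf{SubOpt}(\hat\pi)\gtrsim H$.*

In part (b), the bound of Theorem 5.1(a) would be $O(\log\log H)$. All proofs are in Appendix A.

## 6 Running the Algorithm When the Error Is Unknown

The score uses $\varepsilon$, which may be hard to assess for a learned encoder. Deleting the term $\varepsilon M/n$ changes every score by at most $\varepsilon H$. The bound with $\varepsilon H$ in Theorem 5.1(b) therefore holds with no prior knowledge. The improved factor is also available if the learner has a stitching budget in place of $\varepsilon$.

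**Corollary 6.1.** *Given $\kappa\ge1$, delete $\varepsilon M/n$ from (3) and maximize over pairs with $M\le100\kappa n$. Under Assumption 4.1, every $\pi$ with $1+\log C^\pi+\mathrm{Ent}^\pi\le\kappa$ satisfies*

$$J(\pi)-\mathbb EJ(\hat\pi)\lesssim\sqrt{C^\pi S^\pi H^3\iota/N}+\varepsilon\kappa.$$

## 7 Discussion

On logged episodes, the price of inexact summaries is set by how much stitching the data require. For $C^*\ge4$ and $\varepsilon\le1$, the minimax price has order $\varepsilon\min\{H,\log C^*+\mathrm{Ent}^*\}$.

The result is statistical. Each replay is cheap, but maximizing (3) by enumeration takes exponential time, whereas PEVI is efficient. We do not know whether an efficient algorithm attains the same factor. As in (1), the cost of learning the summaries is not included. We also leave open whether the optimal factor is attainable with neither $\varepsilon$ nor $\kappa$ known.

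## A Proofs

### A.1 Proof of Theorem 5.1

#### A.1.1 Technical Lemmas

An episode visits each summary at most once, so a randomized summary policy can draw all its decisions in advance. Its value function is thus a fixed convex combination of those of deterministic summary policies, and Assumption 4.1 extends to it. By changing the policy at one summary to play $a$, we see that $Q^\sigma$ has oscillation at most $\varepsilon$ for every summary policy $\sigma$.

Write $M_h=\sum_k(p_h^k-\bar p_h^k)$.

**Lemma A.1 (Cost of stitching).** *Let $q\ge0$ have oscillation at most $\gamma$, and set*

$$D_h=\sum_kp_h^kq(\tau_h^k,a_h^k)-\sum_kp_{h-1}^k\sum_a\sigma(a|z_h^k)q(\tau_h^k,a).$$

*Then $D_h\le\gamma M_h$. If the replay does not overflow, then also $D_h\ge-\gamma M_h$.*

*Proof.* The pair $(z,a)$ contributes

$$\sum_{k\in I(z,a)}(p_h^k-\bar p_h^k)\,q(\tau_h^k,a)-\sum_{k:\,z_h^k=z,\ a_h^k\ne a}\sigma(a|z)p_{h-1}^k\,q(\tau_h^k,a).$$

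All coefficients in the two sums are nonnegative. Those in the first sum total $\min\{t,|I|\}-\sum_I\bar p_h^k$, and those in the second total $t-\sum_I\bar p_h^k$. The second total is at least the first, with equality when there is no overflow. All the values of $q$ lie in an interval $[q_-,q_-+\gamma]$ with $q_-\ge0$. Both claims follow by summing over $(z,a)$. ∎

The next lemma uses a logarithmic transform in the spirit of Catoni (2012).

**Lemma A.2 (Exponential inequality).** *Fix $\sigma$, $n$ and $\theta\in\{0,1\}$. Let $f$ map histories to $[0,H]$, with $f(\tau_{H+1})=0$ and $\theta r_h+f(\tau_{h+1})\le H$. Let $q(\tau_h,a_h)=\mathbb E[\theta r_h+f(\tau_{h+1})\mid\tau_h,a_h]$. Suppose that $q$ has oscillation at most $\gamma$ and that*

$$f(\tau)=c(\tau)+\sum_a\sigma(a|\Phi(\tau))q(\tau,a)\quad\text{with }c\ge0.$$

*Set $G=\theta R+\sum_{h,k}p_{h-1}^kc(\tau_h^k)$. Then for every $\lambda>0$,*

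$$\mathbb E\exp\Big(\lambda\Big[\frac{G}{1+\lambda H}-\gamma M-n\,\mathbb Ef(\tau_1)\Big]\Big)\le1.$$

*Proof.* Let $\psi(x)=\log(1+\lambda x)$ and $\lambda'=\lambda/(1+\lambda H)$. On $[0,H]$, the function $\psi$ is concave, with $\psi(0)=0$ and $\lambda'\le\psi'\le\lambda$. Hence

$$\lambda'x+\psi(y)\le\psi(x+y)\qquad\text{for }x,y\ge0,\ x+y\le H.\tag{4}$$

Define $X_0^k=\psi(f(\tau_1^k))-\psi(\mathbb Ef(\tau_1))$ and, for $h\ge1$,

$$X_h^k=\lambda'\theta r_h^k+\psi(f(\tau_{h+1}^k))-\psi(q(\tau_h^k,a_h^k)).$$

Let $\mathcal F_h$ contain all the data up to and including the actions at step $h$, with $\mathcal F_0$ trivial. By (4), $\mathbb E[e^{X_h^k}\mid\mathcal F_h]\le1$. The weights $p_h^k\in[0,1]$ are $\mathcal F_h$-measurable, so Jensen's inequality gives $\mathbb E[e^{p_h^kX_h^k}\mid\mathcal F_h]\le1$. Given $\mathcal F_h$, the variables $X_h^k$ are independent across $k$. Therefore $X=\sum_{h=0}^H\sum_kp_h^kX_h^k$ satisfies $\mathbb Ee^X\le1$.

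Regrouping terms,

$$X=\lambda'\theta R-n\psi(\mathbb Ef(\tau_1))+\sum_{h=1}^H\sum_k\big[p_{h-1}^k\psi(f(\tau_h^k))-p_h^k\psi(q(\tau_h^k,a_h^k))\big].$$

Concavity and (4) give $\sum_a\sigma\,\psi(q)\le\psi(f-c)\le\psi(f)-\lambda'c$. Apply Lemma A.1 to $\psi\circ q$, whose oscillation is at most $\lambda\gamma$. It shows that the $h$-th inner sum is at least $\lambda'\sum_kp_{h-1}^kc(\tau_h^k)-\lambda\gamma M_h$. Thus $X\ge\lambda'G-\lambda\gamma M-\lambda n\mathbb Ef(\tau_1)$. ∎

**Lemma A.3 (Potential inequality).** *Consider one update in Algorithm 1. If $B\subseteq I_+$ and $t\le|B|$, then*

$$\sum_{k\in I}(p_h^k-\bar p_h^k)\le\sum_{k\in B}\log\frac{p_h^k}{\bar p_h^k}.$$

*Proof.* The multiplicative case applies, so weights outside $I_+$ stay zero. For $k\in I_+$, let $y_k=\log(p_h^k/\bar p_h^k)\in[0,\log u]$. Then $p_h^k-\bar p_h^k\le p_h^ky_k$. Moreover,

$$\sum_{k\in I_+}(p_h^k-\mathbf 1_B(k))y_k=\sum_{k\in I_+}(p_h^k-\mathbf 1_B(k))(y_k-\log u)+(t-|B|)\log u\le0,$$

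because $y_k<\log u$ only when $p_h^k=1$. ∎

#### A.1.2 Pessimism Guarantee

We prove Lemma 5.1. Apply Lemma A.2 with $\theta=1$, $f=V^\sigma$, $c=0$, $\gamma=\varepsilon$ and $\lambda=\sqrt{\ell(\sigma)/n}/H$. Markov's inequality gives

$$\mathbb P\big(\mathrm{score}(\sigma,n)>J(\sigma)\big)\le e^{-\ell(\sigma)}.$$

At most $(|\mathcal Z||\mathcal A|\Lambda)^s$ members of $\Sigma$ have support size $s$. The total failure probability is therefore at most $Ke^{-\iota}\sum_{s\ge0}2^{-s}\le1/K$. ∎

Scores never exceed $H$. So for any random pair $(\sigma,n)$ in the search space,

$$\mathbb EJ(\hat\pi)\ge\mathbb E\,\mathrm{score}(\sigma,n)-H/K.\tag{5}$$

#### A.1.3 Performance Guarantee

Fix $\pi$, and write $\nu,S,\mathrm{Ent}$ for its quantities. Let $C=C^\pi$ in part (a) and $C=C_\Phi^\pi$ in part (b), and set $n=\lfloor K/(8C)\rfloor$. If $n<S\iota$, the claimed statistical term is $\gtrsim H$ and there is nothing to prove. So assume $n\ge S\iota\ge1$, which gives $8n\le K/C\le16n$.

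**Projecting the comparator.** Let $\sigma^\circ(a|z)=\nu(z,a)/\nu(z)$, and let $V^\circ,Q^\circ$ be its value functions. Define

$$T=\mathbb E_\pi\sum_h\mathrm{TV}\big(\pi(\cdot|\tau_h),\sigma^\circ(\cdot|z_h)\big).$$

Each distance is at most $1-\sum_a\pi\sigma^\circ\le\sum_a\pi\log(1/\sigma^\circ)$. Hence $T\le\min\{H,\mathrm{Ent}\}$.

If $q$ has oscillation at most $\gamma$, then

$$\Big|\mathbb E_\pi\sum_h\Big[q(\tau_h,a_h)-\sum_a\sigma^\circ(a|z_h)q(\tau_h,a)\Big]\Big|\le\gamma T.\tag{6}$$

To see this, write $q$ as a function of $(z,a)$ plus a remainder in $[0,\gamma]$. The first part contributes zero by the definition of $\sigma^\circ$, and the remainder contributes at most $\gamma T$. Taking $q=Q^\circ$ and telescoping, as in Kakade and Langford (2002), gives

$$J(\pi)-J(\sigma^\circ)\le\varepsilon T.\tag{7}$$

**Capacities.** We define numbers $g(z,a)\le|I(z,a)|$, used only in the analysis.

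In part (a), let $w_h=\prod_{i\le h}\pi(a_i|\tau_i)/\pi_\beta(a_i|\tau_i)$. Independently *mark* each episode with probability $w_H/C\le1$. Then an episode is marked with probability $1/C$, and a marked episode has law $\mathbb P^\pi$.

The sequence $w_h$ is a martingale under $\pi_\beta$. So the probability of a mark, given the episode through $(r_h,o_{h+1})$, is $w_h/C$, which does not depend on $(r_h,o_{h+1})$. Consequently, adding all the marks to $\mathcal F_h$ leaves the conditional law of the next rewards and observations unchanged. Let $g(z,a)$ be the number of marked episodes in $I(z,a)$.

In part (b), let $g(z,a)=\min\{|I(z,a)|,\ K\nu(z,a)/C\}$.

In both parts, $(4n\nu(z,a)-g(z,a))_+=(4n\nu(z,a)-U)_+$ for a binomial variable $U$ with mean $\bar U\ge8n\nu(z,a)$. When $\bar U>0$, we have $(\bar U/2-U)_+\le(U-\bar U)^2/(2\bar U)$, whose mean is at most $1/2$. Hence

$$\Xi:=\sum_{z,a}(4n\nu(z,a)-g(z,a))_+\quad\text{satisfies}\quad\mathbb E\,\Xi\le S/2.\tag{8}$$

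**A witness policy.** Build a random $\sigma\in\Sigma$ one step at a time, together with its replay. Let $\sigma(a|z)$ be

$$\min\{\sigma^\circ(a|z),\ g(z,a)/m(z)\}$$

rounded down to a multiple of $1/\Lambda$, where the ratio is read as $\infty$ if $m(z)=0$. This is well defined because $m(z)$ depends on $\sigma$ only at earlier steps. The resulting weights are exactly those of Replay$(\sigma,n)$ for the completed table. The weight $p_h^k$ is determined by $\mathcal F_h$ and the marks. There is no overflow, since $t\le g(z,a)\le|I(z,a)|$.

Let $b(z,a)=\sigma^\circ(a|z)-\sigma(a|z)\ge0$. Stopped weight never returns, so

$$\sum_{z,a}m(z)b(z,a)\le n.\tag{9}$$

Define the value forfeited by this extra stopping:

$$c(\tau)=\sum_ab(\Phi(\tau),a)Q^\circ(\tau,a),\qquad L=\sum_{h,k}p_{h-1}^kc(\tau_h^k).$$

Lemma A.1 gives

$$\sum_kp_h^kQ^\circ(\tau_h^k,a_h^k)\ge\sum_kp_{h-1}^k\big(V^\circ(\tau_h^k)-c(\tau_h^k)\big)-\varepsilon M_h.$$

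The left side has the same expectation as $\sum_kp_h^k(r_h^k+V^\circ(\tau_{h+1}^k))$. Summing over $h$ yields

$$\mathbb ER\ge nJ(\sigma^\circ)-\mathbb EL-\varepsilon\,\mathbb EM.\tag{10}$$

**Bound on $L$.** Apart from rounding, extra stopping occurs only where the arriving weight exceeds the capacity. We show that such places carry little value. Let $v(z,a)=\max_{\Phi(\tau)=z}Q^\circ(\tau,a)\le H$, and let

$$W=\sum_{z,a}\nu(z)b(z,a)v(z,a).$$

On the support of $\nu$, abbreviating $m,b,g,\sigma^\circ$ at $(z,a)$,

$$mb\ge4n\nu(z)b-(4n\nu(z,a)-g)_+-4n\nu(z)/\Lambda.$$

Indeed, if $m\sigma^\circ\ge g$, this follows from $mb\ge gb/\sigma^\circ$ and $b\le\sigma^\circ$. Otherwise $b\le1/\Lambda$, and the right side is nonpositive. Off the support, $b=0$.

By (9), $L\ge\sum mbv-\varepsilon n$. Since $4nH^2|\mathcal A|/\Lambda\le1$, we obtain

$$4nW\le L+\varepsilon n+H\Xi+1.\tag{11}$$

For a bound in the other direction, fix any nonrandom $\sigma'\in\Sigma$ with $\sigma'\le\sigma^\circ$, and define $b,c,L,M,W$ for it in the same way. Let $f=V^\circ-V^{\sigma'}\in[0,H]$ and $q=Q^\circ-Q^{\sigma'}\ge0$. Then $q$ has oscillation at most $2\varepsilon$, and

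$$f=c+\sum_a\sigma'q\le c+\sum_a\sigma^\circ q.$$

Telescoping along $\pi$ and using (6),

$$\mathbb Ef(\tau_1)=\mathbb E_\pi\sum_h[f(\tau_h)-q(\tau_h,a_h)]\le W+2\varepsilon T.$$

Lemma A.2 with $\theta=0$ and $\lambda=1/H$ now gives

$$\mathbb E\exp\big([L/2-2\varepsilon M-nW-2n\varepsilon T]/H\big)\le1.$$

There are at most $(\Lambda+1)^S\le e^{S\iota}$ such policies $\sigma'$. By Jensen's inequality, the expected maximum of the bracket over them is at most $HS\iota$. The witness is always one of them, so

$$\mathbb EL\le4\varepsilon\,\mathbb EM+2n\,\mathbb EW+4n\varepsilon T+2HS\iota.$$

Substitute (11) and (8), and move $\mathbb EL/2$ to the left. This gives

$$\mathbb EL\le8\varepsilon\,\mathbb EM+8n\varepsilon T+n\varepsilon+6HS\iota.\tag{12}$$

**Bound on $M$ in part (a).** Let $\delta=1/(|\mathcal A|H^2K^2)$. Let $\mathcal B$ be the event that some marked episode visits a pair with $\sigma^\circ(a|z)<\delta$. Then $\mathbb P(\mathcal B)\le KH|\mathcal A|\delta=1/(HK)$.

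Outside $\mathcal B$, each pair with $g\ge1$ has $\min\{\sigma^\circ,g/m\}\ge\delta$, because $m\le K$. Since $\Lambda\delta=2HK$, rounding leaves

$$\sigma\ge e^{-1/(HK)}\min\{\sigma^\circ,g/m\}>0.\tag{13}$$

By induction, every marked episode has positive retained weight at every step. Apply Lemma A.3 to each update, with $B$ the marked members of $I(z,a)$. The logarithms telescope along each marked episode, and $p_H^k/p_0^k\le K/n$. Therefore

$$M\le\sum_{k\text{ marked}}\Big[\log\frac Kn+\sum_h\log\frac1{\sigma(a_h^k|z_h^k)}\Big].$$

We next replace $\sigma$ by $\sigma^\circ$. By (13), $\sum g\le HK$, $m\sigma\le g$ and (9), the cost is

$$\sum_{g\ge1}g\log\frac{\sigma^\circ}{\sigma}\le1+\sum_{g\ge1}g\Big(\log\frac{m\sigma^\circ}{g}\Big)_+\le1+\sum(m\sigma^\circ-g)_+\le1+n.$$

Since $\log(1/\delta)\le\iota$, outside $\mathcal B$ we have

$$M\le n+1+\sum_kY_k,\quad Y_k=\mathbf 1\{k\text{ marked}\}\Big[\log\frac Kn+\sum_h\min\Big\{\iota,\log\frac1{\sigma^\circ(a_h^k|z_h^k)}\Big\}\Big].\tag{14}$$

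Marked episodes have law $\mathbb P^\pi$, so $\mathbb E\sum_kY_k\le16n(\log(16C)+\mathrm{Ent})$. On $\mathcal B$ we use $M\le nH$, which always holds. It follows that $\mathbb EM/n\lesssim\kappa^\pi$.

**Bound on $M$ in part (b).** We always have $M/n\le H$. Suppose now that $\pi_\beta$ depends only on the summary. The weight stitched into $(z,a)$ equals

$$\sigma(a|z)\sum_{k:\,z_h^k=z,\ a_h^k\ne a}p_{h-1}^k,$$

and $\sigma(a|z)\le K\nu(z,a)/(Cm(z))$ when $m(z)>0$. Both $m(z)$ and the weights $p_{h-1}^k$ are determined before the actions at step $h$. Hence

$$\mathbb EM\le\frac KC\sum_{z,a}\nu(z,a)\big(1-\pi_\beta(a|z)\big)\le16n\,\mathbb E_\pi\sum_h\log\frac1{\pi_\beta(a_h|z_h)}\le16n(\log C^\pi+\mathrm{Ent}).$$

The last step uses $\prod_h\pi/\pi_\beta\le C^\pi$ and Gibbs' inequality $\mathbb E_\pi\log(1/\pi)\le\mathbb E_\pi\log(1/\sigma^\circ)$ at each step. So again $\mathbb EM/n\lesssim\kappa^\pi$.

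**Combining the bounds.** Since $R\le nH$ and $\ell(\sigma)\le2S\iota$,

$$\mathrm{score}(\sigma,n)\ge\frac{R-\varepsilon M}{n}-3H\sqrt{\frac{S\iota}{n}}.$$

Combine this with (5), (7), (10) and (12), and use $S\iota\le n$:

$$J(\pi)-\mathbb EJ(\hat\pi)\le10H\sqrt{\frac{S\iota}{n}}+\varepsilon\Big(1+9T+\frac{10\,\mathbb EM}{n}\Big).$$

The first term is at most $40\sqrt{CSH^3\iota/N}$. The bounds on $T$ and $\mathbb EM$ give all the claims. ∎

### A.2 Proof of Corollary 6.1

The policy that always stops is feasible, so the algorithm is well defined. For feasible pairs, the modified score lies between the original score and the original score plus $100\varepsilon\kappa$. Thus (5) holds for the witness of part (a) with an extra loss of at most $100\varepsilon\kappa+H\,\mathbb P(M>100\kappa n)$.

The variables $Y_k$ in (14) are independent and lie in $[0,2H\iota]$. Their sum has mean at most $45\kappa n$, and hence variance at most $90H\iota\kappa n$. Chebyshev's inequality and $H\le S$ give

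$$\mathbb P(M>100\kappa n)\le\mathbb P(\mathcal B)+\frac{90H\iota\kappa n}{(53\kappa n)^2}\le\frac1K+\frac{S\iota}{n}.$$

After multiplication by $H$, this is absorbed by the statistical term. ∎

### A.3 Proofs of the Lower Bounds

All the instances below are finite MDPs, and hence tabular POMDPs. We bound the average suboptimality over a random instance, which bounds the worst case.

**Hidden bits.** In several constructions, each observation includes a fresh uniform index $o\in\{1,\dots,O\}$. The instance has a table of independent bits $x_h(o)$, which are fair unless stated otherwise. We write $x$ for the current bit.

Couple the dataset and one test episode with an *ideal experiment* that draws a new bit whenever one is consulted. The two agree unless some table entry is consulted twice, which has probability at most $H(N+1)^2/O$. Taking $O$ to be a large polynomial in $H$ and $N$ makes the resulting error an arbitrarily small fraction of each bound below. We therefore compute in the ideal experiment.

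#### A.3.1 Proof of Proposition 4.1

Let $\theta$ be a fair bit, and let $\mathbb P(x=1)=2/3$. Action $\theta$ pays $1$ and action $1-\theta$ pays $x$. The policy $\pi^*\equiv\theta$ is optimal, and $d^*\equiv0$.

The behavior policy plays $\theta$ with probability $1$ if $x=0$ and with probability $1/4$ if $x=1$. So $C^*\le4$. For either $\theta$, logged actions are uniform and logged rewards equal $1$. In the ideal experiment, the learner therefore plays $1-\theta$ with probability $1/2$, and its expected loss is $1/6>1/7$. ∎

#### A.3.2 Proof of Theorem 4.1

The first action selects one of two corridors, and $\Phi$ records the step and the corridor. Let $\theta$ be a fair bit. At each later step, action $0$ pays nothing. Action $1$ pays $\varepsilon$ in corridor $\theta$ and $\varepsilon x$ in the other corridor.

Histories with the same summary differ only in their current reward, so Assumption 4.1 holds. The policy $\pi^*$ enters corridor $\theta$ and always plays $1$. Entering the other corridor loses at least $\varepsilon(H-1)/2$ on average.

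(a) The behavior policy selects a corridor uniformly. In corridor $\theta$, it draws one uniform action and repeats it to the end. In the other corridor, it plays $x$. Then $C^*=4$. In either corridor, a single transition has $(a,r)=(1,\varepsilon)$ or $(0,0)$ with equal probability.

(b) Let $\mu$ choose the step, the corridor and the indices uniformly, with all earlier actions inside the corridor equal to $1$. The current action is uniform at the first step and in corridor $\theta$, and it equals $x$ in the other corridor. Again $C^*=4$, and $(a,r)$ inside a corridor has the same law as in (a).

In both cases the ideal data are independent of $\theta$. The learner enters the wrong corridor with probability $1/2$, for an ideal loss of at least $\varepsilon(H-1)/4$. ∎

#### A.3.3 Proof of Theorem 5.2

We give three families. The largest of their lower bounds is at least a third of their sum.

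**Coverage.** Use the two corridors above, with rewards only during the first $j_1=\min\{H-1,\lfloor\log_2C\rfloor-1\}\ge1$ corridor steps. The behavior policy selects a corridor uniformly. During these $j_1$ steps it plays independent uniform actions in corridor $\theta$, and it plays $x$ in the other corridor. Afterwards it plays $1$.

Then $C^*=2^{j_1+1}\le C$ and $\mathrm{Ent}^*=0$. Whole episodes in the ideal experiment are independent of $\theta$, so the ideal loss is at least $\varepsilon j_1/4$.

**Entropy.** Let $\Phi$ record only the step, and let $j_2=\min\{H,\lfloor E/\log2\rfloor\}$. The reward is $\varepsilon\mathbf 1\{a=x\}$ during the first $j_2$ steps and zero afterwards. Let $\pi_\beta=\pi^*$ play $x$ during these steps and $1$ afterwards.

Assumption 4.1 holds, with $C^*=1$, $S^*\le2H$ and $\mathrm{Ent}^*\le E$. The learner cannot predict a new bit, so its ideal loss is $\varepsilon j_2/2$. Note that $j_1+j_2\gtrsim\min\{H,\log C+E\}$.

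**Estimation.** This is a standard Assouad construction. The first observation is uniform on $S_0=S-2(H-1)\ge S/2$ values. At value $i$, action $0$ wins with probability $1/2$, and action $1$ wins with probability $1/2+\omega_i\Delta$ for a uniform sign $\omega_i$. A win pays $1$ at each remaining step, and a loss pays nothing.

The summary is $i$ at the first step and the pair (step, outcome) afterwards, so Assumption 4.1 holds with zero error. The behavior policy plays $1$ with probability $1/C$ at the first step. Both it and $\pi^*$ play $0$ afterwards. Thus $C^*\le C$, $S^*\le|\mathcal Z|=S$ and $\mathrm{Ent}^*=0$.

Take $\Delta=\frac18\min\{1,\sqrt{CS_0/K}\}$. Flipping one sign changes the law of the data by a KL divergence of at most $16\Delta^2K/(CS_0)\le1/4$. By Pinsker's inequality, the learner chooses the wrong action at each $i$ with average probability at least $1/4$. Its loss is at least $(H-1)\Delta/4\gtrsim\min\{H,\sqrt{CSH^3/N}\}$. ∎

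#### A.3.4 Proof of Proposition 5.1

(a) Actions are pairs $(i,y)\in\{1,\dots,O\}\times\{0,1\}$. Whatever the observation, action $(i,y)$ has a Bernoulli reward with mean $2/3$ if $y=x_1(i)$ and mean $1/3$ otherwise. So $\varepsilon=0$. On observing $o$, the behavior policy plays $(o,y)$ with $y$ uniform, and $\pi^*$ plays $(o,x_1(o))$. So $C^*=2$.

With probability at least $1-N^2/O$, no logged observation repeats. Each action is then optimal with posterior probability at most $2/3$. The loss is at least $(1-N^2/O)/9$, which is at least $1/10$ for $O=10N^2$.

(b) Let $j=\lceil\log_2(2K)\rceil$, and let $\theta$ be a fair bit. The first action selects one of two corridors. Each has a ladder of $j$ rungs, an absorbing exit and an absorbing trap, and the agent starts on the first rung. The aggregator records the step, the corridor and which of these three regions the agent is in, all of which are observed. Every reward is $1$, except that the trap of corridor $1-\theta$ pays $\mathbf 1\{a=x\}$.

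On a ladder, action $0$ leads to the trap. The rest of the ladder is as follows.

| | Corridor $\theta$ | Corridor $1-\theta$ |
|---|---|---|
| Effect of action $1$ | climb if $x=1$, otherwise exit | climb with probability $j/(j+1)$, otherwise exit |
| Climbing from the last rung | leads to the exit | leads to the trap |
| Probability that $\pi_\beta$ plays $1$ | $1$ if $x=1$, otherwise $1/j$ | $(j+1)/(2j)$ |

The behavior policy selects a corridor uniformly, plays $x$ in traps and plays $1$ in exits. For summary policies that never stop, merged histories have values within $1$. The optimal policy enters corridor $\theta$ and always plays $1$. It meets $x=0$ on the ladder at most once, so $C^*\le2j$.

In either corridor of the ideal experiment, a logged episode on a rung climbs with probability $1/2$ and exits with probability $1/(2j)$. The datasets for the two values of $\theta$ can therefore be coupled to agree unless some episode climbs all $j$ rungs. This has probability at most $K2^{-j}\le1/2$, so the learner selects the wrong corridor with probability at least $1/4$.

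In that corridor, any policy is in the trap by step $j+2$ with probability at least $(j/(j+1))^j\ge1/e$. It then loses $1/2$ per step on average. The ideal loss is at least $(H-j-1)/(8e)$, which is $\Omega(H)$ because $j=O(\log H)$. ∎
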